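\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Unbounded improvement over the best affine equivariant estimator of multivariate Gaussian entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask by how much the best affine equivariant estimator (BAEE) of the entropy of a $p$-variate normal distribution can be improved under squared error loss. When $p$ equals the number $n$ of degrees of freedom, the BAEE of $\ln|\Sigma|$ has risk $2\ln n+O(1)$. The known Stein-type and Brewster--Zidek-type estimators lower this by a bounded amount, even at zero mean. We construct an estimator that has strictly smaller risk than the BAEE at every parameter value and has maximum risk $(2+o(1))\ln\ln n$ over covariance matrices of bounded condition number. This is optimal, including the constant, even among estimators that are not required to dominate the BAEE. More generally, for $n/2\le p\le n$ we find the exact asymptotic minimax risk over well-conditioned matrices, and we show that a dominating estimator can make the risk ratio tend to zero on this class if and only if $n/(n-p+1)$ grows faster than every power of $\ln n$.
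\end{abstract}

\section{Introduction}
The Shannon entropy of a random vector $Y$ with density $f$ is $-E\ln f(Y)$. For a normal vector it depends on the covariance matrix only through its determinant. Its estimation is needed, for example, in the thermodynamics of large molecules, where the dimension is high \cite{misra}.

Ahmed and Gokhale \cite{ahmed} obtained the minimum variance unbiased estimator of the normal entropy. Under squared error loss it is also the best affine equivariant estimator (BAEE). Misra, Singh and Demchuk \cite{misra} proved it inadmissible by the methods of Stein \cite{stein64} and Brewster and Zidek \cite{bz}. The corresponding result for the generalized variance is due to Shorrock and Zidek \cite{sz}. Mondal and Patra \cite{mp}, whose paper is our starting point, studied Stein-type estimators for general convex losses and a smooth improvement for the linex loss. All these improvements come from the sample mean, which supplies one extra degree of freedom. They leave open whether a large improvement is possible.

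In high dimension, Cai, Liang and Zhou \cite{clz} showed that the BAEE is asymptotically minimax when $p/n\to0$. When $n-p$ is bounded, their upper bound is of order $\ln n$ and their lower bound is a constant. Kong and Valiant \cite{kv} and Koltchinskii \cite{kol} studied the estimation of spectra and of smooth trace functionals of a covariance matrix. When $p$ and $n$ are comparable, their general error bounds for $\ln|\Sigma|$ are much larger than the error of the BAEE.

Let $X_1,\dots,X_m$ be a random sample from $N_p(\eta,\Sigma)$, with both parameters unknown. Put $n=m-1$, assume $p\le n$, and let $d=n-p+1$. The entropy is $\frac p2\ln(2\pi e)+\frac12\theta$, where $\theta=\ln|\Sigma|$. The statistics
\[
X=\sqrt m\,\bar X\sim N_p(\sqrt m\,\eta,\Sigma),\qquad S=\sum_{i=1}^m(X_i-\bar X)(X_i-\bar X)^t\sim W_p(n,\Sigma)
\]
are independent and sufficient. We estimate $\theta$ with risk $R(\delta)=E(\delta-\theta)^2$. The BAEE $\delta_0$ has constant risk $R_0=2\ln(n/d)+O(1)$. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma$, and define
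\[
\cC(\kappa)=\{\Sigma:\lambda_{\max}\le\kappa\lambda_{\min}\}\ \subset\ \cD(\kappa)=\{\Sigma:p/\lambda_{\min}\le\kappa\tr\Sigma^{-1}\}.
\]
Our main result implies that, if $d\le n^{1-\epsilon}$ for a fixed $\epsilon>0$ and $n$ is large, there is an estimator $\delta(S)$ such that
\begin{equation}\label{headline}
R(\delta)<R_0\ \text{ for every }\Sigma,\qquad \sup_{\cC(\kappa)}R(\delta)=(2+o(1))\ln\ln n\ \text{ for every fixed }\kappa>1 .
\end{equation}
The first inequality is exact and involves no assumption on $\Sigma$. The second value cannot be lowered by any estimator. Thus, for a real-valued parameter, the risk of the standard estimator can be reduced by an unbounded factor on all well-conditioned matrices, with no loss anywhere else.

The paper is organized as follows. Section \ref{s2} describes the BAEE and the limits of the known improvements. In Section \ref{s3} we estimate $\ln|\Sigma+zI|$ and extrapolate to $z=0$. Section \ref{s4} contains the dominating estimator and the main theorem. In Section \ref{s5} we find the minimax risk over $\cC(\kappa)$ and deduce \eqref{headline}. Section \ref{s6} concludes. Throughout, $C$ is an absolute constant that may change from line to line, and $\|\cdot\|_k$ is the $L^k$ norm of a random variable.

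\section{Best affine equivariant estimator}\label{s2}
With $\psi$ the digamma function, the BAEE and its risk are (see \cite{misra})
\begin{equation}
\delta_0=\ln|S|-\sum_{i=1}^pE\ln\chi^2_{n-i+1},\qquad R_0=\sum_{i=1}^p\psi'\Big(\frac{n-i+1}2\Big)=2\ln\frac nd+O(1).
\end{equation}
Here we used $\Var\ln\chi^2_f=\psi'(f/2)=2/f+O(f^{-2})$. The one-sample Stein-type and Brewster--Zidek-type estimators of \cite{misra,mp} have the form in the next lemma.

\begin{lemma}
At $\eta=0$ and any $\Sigma$, every estimator $\ln|S+XX^t|+\phi(X^tS^{-1}X)$ has risk at least $R_0-\pi^2/2$.
\end{lemma}
\pf When $\eta=0$, the matrix $S+XX^t\sim W_p(n+1,\Sigma)$ is complete and sufficient, and $X^tS^{-1}X$ is ancillary. By Basu's theorem they are independent. The risk is therefore at least $\Var\ln|S+XX^t|\ge R_0-\psi'(d/2)\ge R_0-\pi^2/2$. \done

Let $\eps_1,\dots,\eps_p$ be independent, with $\eps_k$ distributed as $\ln\chi^2_{n-p+k}-E\ln\chi^2_{n-p+k}$. For $|t|\le f/4$, the cumulant generating function of a centred $\ln\chi^2_f$ is at most $t^2\psi'(f/4)/2\le2t^2\psi'(f/2)$. Hence, if $Z=\sum\alpha_k\eps_k$ with $|\alpha_k|\le2$, and each term present has at least $f$ degrees of freedom, then
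\begin{equation}\label{tail}
P(|Z|>x)\le2\exp(-tx+2t^2\Var Z),\qquad 0\le t\le f/8 .
\end{equation}
In particular $\|Z\|_8\le C(1+\Var Z)^{1/2}$.

We now embed $\delta_0$ in a family of statistics. Let $H$ be a Haar distributed orthogonal matrix, independent of the data. Write $M_{[k]}$ for the leading $k\times k$ block of a matrix $M$, and $e_k(M)$ for the $k$th elementary symmetric function of its eigenvalues. Put
\[
Y_j=\ln\big|(H^tSH)_{[p-j]}\big|+\ln\binom pj-\sum_{i=1}^{p-j}E\ln\chi^2_{n-i+1},\qquad 0\le j\le p,
\]
so that $Y_0=\delta_0$ and $Y_p=0$. By Bartlett's decomposition \cite[Theorem 3.2.14]{muirhead}, given $H$, the ratios $|(H^tSH)_{[k]}|/|(H^t\Sigma H)_{[k]}|$ are the partial products of independent $\chi^2_n,\chi^2_{n-1},\dots$ variables. Therefore
\begin{equation}\label{rep}
Y_j=\ln e_{p-j}(\Sigma)+h_j+\xi_j,\qquad \xi_j=\sum_{k>j}\eps_k,\qquad e^{h_j}=\binom pj\frac{|(H^t\Sigma H)_{[p-j]}|}{e_{p-j}(\Sigma)},
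\end{equation}
where the $\eps_k$ are as above and are independent of $H$. Note that $\delta_0-\theta=\xi_0$. Let $\Xi=\max_j(|h_j|+|\xi_j|)$.

\begin{lemma}\label{minor}
For $n\ge2$ and every $\Sigma$, we have $Ee^{h_j}=1$ and $P(\Xi>x)\le n^Ce^{-x/16}$. Moreover,
\begin{equation}\label{second}
Ee^{2h_j}\le E\Big(1-\frac{\#(I\cap I')}{j+1}\Big)^{-2},
\end{equation}
where $I,I'$ are independent $j$-subsets of $\{1,\dots,p\}$ drawn with probabilities $\rho_I\propto\prod_{i\in I}\lambda_i^{-1}$.
\end{lemma}
\pf We may take $\Sigma$ diagonal. Let $H_I$ consist of the rows $I$ of the last $j$ columns of $H$. Jacobi's identity for complementary minors and the Cauchy--Binet formula give $e^{h_j}=\binom pj\sum_I\rho_I|H_I|^2$.

Represent these $j$ columns as $G(G^tG)^{-1/2}$, where $G$ is a standard Gaussian $p\times j$ matrix. They are independent of $G^tG$. So $V=\sum_I\rho_I|G_I|^2/j!$ is the product of $e^{h_j}$ and the independent factor $|G^tG|/E|G^tG|$, which has mean one. It follows that $Ee^{h_j}=EV=1$. By Jensen's inequality, $Ee^{th_j}\le EV^t$ for $t=2$ and $t=-1/4$. By convexity,
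\[
EV^{-1/4}\le\prod_{k\le j}E(\chi^2_k/k)^{-1/4}\le\prod_{k\le j}e^{C/k}\le n^C .
\]
Markov's inequality, \eqref{tail} and a union bound now give the tail bound for $\Xi$.

Suppose $\#(I\cap I')=r$. Apply Gram--Schmidt to the rows of $G_I$ and of $G_{I'}$, starting with the common rows. This gives
\[
\frac{E|G_I|^2|G_{I'}|^2}{j!^2}=\prod_{k=j-r+1}^j\frac{k+2}k=\frac{(j+1)(j+2)}{(j-r+1)(j-r+2)}\le\Big(1-\frac r{j+1}\Big)^{-2},
\]
which proves \eqref{second}. \done

\section{Estimation of the regularized log-determinant}\label{s3}
When $d$ is small, most of the variance of $\xi_0$ comes from the $\eps_k$ with $k$ much smaller than $p$. We avoid these terms by estimating $L(z)=\ln|\Sigma+zI|$ for $z>0$. Since $|\Sigma+zI|=\sum_jz^je_{p-j}(\Sigma)$, we put
\[
\hat L(z)=\ln\sum_{j=0}^pz^je^{Y_j}.
\]
Let
\[
q_i(z)=\frac z{\lambda_i+z},\qquad a(z)=\sum_iq_i(z)=zL'(z),\qquad v(z)=\sum_iq_i(z)^2 .
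\]
Consider a random set that contains each $i$ independently with probability $q_i(z)$. Its size has the law $\pi_z(j)=z^je_{p-j}(\Sigma)/|\Sigma+zI|$. Given its size, the set has the law $\rho_I$ of Lemma \ref{minor}. By \eqref{rep},
\begin{equation}\label{err}
\hat L(z)-L(z)=\ln\sum_j\pi_z(j)e^{h_j+\xi_j},\qquad\text{so that}\quad \sup_z|\hat L(z)-L(z)|\le\Xi .
\end{equation}
By Hoeffding's inequality,
\begin{equation}\label{hoef}
\pi_z\{j:|j-a(z)|>n^{3/5}\}\le2\exp(-2n^{1/5}).
\end{equation}

\begin{lemma}\label{rot}
Let $n$ be large, $a(z)\ge n^{0.98}$ and $v(z)\le a(z)/4$. Then $\Lambda(z)=\sum_j\pi_z(j)e^{h_j}$ has mean one and variance at most $C\{v(z)/a(z)+n^{-1/3}\}$.
\end{lemma}
\pf If $\pi_z(j)\ge n^{-3}$, then $|j-a(z)|\le n^{3/5}$ by \eqref{hoef}. The overlap of two independent copies of the random set is a sum of independent indicators, with mean $v(z)$. Given that both sets have size $j$, the overlap therefore exceeds $v(z)+n^{3/5}$ with probability at most $n^6\exp(-2n^{1/5})$. By \eqref{second}, $\Var e^{h_j}\le C\{v(z)+n^{3/5}\}/a(z)$ for such $j$.

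For every $j$, \eqref{second} gives $\Var e^{h_j}\le(n+1)^2$. The remaining indices thus contribute at most $(n+1)^2n^{-3}$ to the standard deviation of $\Lambda(z)$. Minkowski's inequality completes the proof. \done

We pass to $z=0$ by Richardson extrapolation. For an integer $b\ge2$ define
\[
\cE f(z)=\sum_{i=1}^bc_if(i^2z/b^2),\qquad c_i=\prod_{k\le b,\,k\ne i}\frac{k^2}{k^2-i^2}=\frac{2(-1)^{i-1}b!^2}{(b-i)!\,(b+i)!}.
\]
The $c_i$ are Lagrange weights, so they sum to one. They alternate in sign and decrease in modulus. Hence $|c_i|\le2$, and every partial sum $c_1+\dots+c_i$ lies in $[0,2]$. For $A>2$ put
\[
s=A\ln b,\qquad Q(z)=\cE L(z)-\cE L(b^{-A}z).
\]
The next lemma says that either the extrapolation bias at $b^{-A-2}z$ is negligible or $Q(z)$ is large. One small eigenvalue is enough to make $Q$ large, and the other eigenvalues cannot cancel its effect.

\begin{lemma}\label{gap}
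For every $\Sigma$:
\begin{enumerate}
\item[(i)] $Q(z)>0$ and $|\ln Q(z)-\ln Q(z')|\le b\,|\ln(z/z')|$.
\item[(ii)] If $z\le\lambda_{\min}$, then $\cE L(z)-\theta$ and $Q(z)$ lie in $[0,p2^{-b}]$.
\item[(iii)] If $\lambda_{\min}\le b^{-A-2}z$, then $Q(z)\ge s-2$.
\end{enumerate}
\end{lemma}
\pf Let $w(u)=\prod_{i\le b}(1+u/i^2)^{-1}$. By partial fractions, $w(u)/u=1/u-\sum_ic_i/(u+i^2)$. Integration gives
\[
\cE L(z)-\theta=\sum_{k=1}^p\int_{b^2\lambda_k/z}^\infty w(u)\frac{du}u,\qquad Q(z)=\sum_{k=1}^p\int_1^{b^A}w\Big(\frac{b^2\lambda_ku}z\Big)\frac{du}u .
\]
Part (i) follows from $|uw'(u)|\le bw(u)$. Part (ii) follows from $w(u)\le2^{1-b}/u$ for $u\ge b^2$. For (iii), keep only the term of $\lambda_{\min}$ and use $w(u)\ge1-2u$. \done

We also need an estimable substitute for $v$. Let $F(z)=3L(2z)-2L(z)-L(4z)$. With $x=z/\lambda_i$, the $i$th eigenvalue contributes $\ln\{1+q_i^2(3+4x)/(1+4x)\}$ to $F$. Also $q_i(tz)\le tq_i(z)$ for $t\ge1$. Hence
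\begin{equation}\label{F}
v(z)/2\le F(z)\le3v(z),\qquad |zF'(z)|\le12a(z).
\end{equation}

\section{Improvement over the BAEE}\label{s4}
The following is the main theorem. Its second part says that, on $\cD(b)$, the requirement of dominating the BAEE costs almost nothing.

\begin{theorem}\label{main}
There is an absolute constant $C_*$ such that the following hold for all $1\le p\le n$ and all integers $b\ge\max\{2,(\ln n)^2\}$.
\begin{enumerate}
\item[(i)] There is an estimator $\delta(S)$ with $R(\delta)\le R_0$ for every $\Sigma$ and $R(\delta)\le C_*\ln b$ for every $\Sigma\in\cD(b)$.
\item[(ii)] Suppose $R_0\ge C_*(\ln b)^2$. For every estimator $U(S)$ there is an estimator $\delta(S)$ with $R(\delta)<R_0$ for every $\Sigma$ and
\[
R(\delta)^{1/2}\le R(U)^{1/2}+1/b\qquad\text{for every }\Sigma\in\cD(b).
\]
\end{enumerate}
\end{theorem}

We fix a large absolute constant $A$, put $B=A+400$, and then choose $C_0$ and $C_*$ large, in this order. The generic constant $C$ does not depend on these choices. If $n/d<b^{C_0}$, then $\delta_0$ satisfies (i) and the hypothesis of (ii) fails. We therefore assume for the rest of the proof that
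\begin{equation}\label{stand}
n/d\ge b^{C_0}.
\end{equation}
Then $n$ and $b$ are as large as we wish, every fixed power of $b$ is an arbitrarily small power of $n$, $p\ge n/2$, and $C_0\ln b\le R_0\le b$.

\subsection{The estimator}
Let $J=pb^{-3B}$. The function $\hat a(z)=z\hat L'(z)$ increases from $0$ to $p$. Let $\hat z$ be the smallest point of the grid $\{\exp(kn^{-1/4}):k\in\mathbb Z\}$ at which $\hat a\ge J$. Define
\[
N=\ln\frac{e_1(\Sigma^{-1})^2}{e_2(\Sigma^{-1})}\ge0,\qquad \hat N=2Y_1-Y_0-Y_2,\qquad T(z)=Q(z)+\frac{b^{2B}}JF(z)+\frac Nn .
\]
All three terms of $T$ are nonnegative. The test statistic $\hat T$ is obtained from $T(\hat z)$ by replacing $L$ and $N$ with $\hat L$ and $\hat N$. By \eqref{rep} and \eqref{err},
\begin{equation}\label{crude}
|\hat T-T(\hat z)|\le5b\,\Xi .
\end{equation}

The extrapolated estimator is $\tilde\theta=\cE\hat L(b^{-A-2}\hat z)$. For part (i) put $W=0$ and $\bar\theta=\tilde\theta$. For part (ii) put $W=\sqrt{R_0}/10$, and let $\bar\theta$ be the point of $[\tilde\theta-W,\tilde\theta+W]$ nearest to $U$. Let $\varphi(x)=\min\{1,(s/4-x)_+\}$, and let $[x]_b$ be the point of $[-b,b]$ nearest to $x$. Set
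\[
g_1=\varphi(\hat T)\,[\bar\theta-\delta_0]_b,\qquad g_2=-b^{-3}\min\{e^{-\hat T/b^3},2\},\qquad g_3=-\frac{n^{-3}}{\max\{n^3+\hat N,1\}} .
\]
Our estimator is the average over $H$,
\begin{equation}\label{est}
\delta(S)=\delta_0+E(g_1+g_2+g_3\mid S).
\end{equation}

The term $g_1$ switches from $\delta_0$ to $\bar\theta$ when no small eigenvalue is detected, and it produces the large gain. The term $g_2$ gives a small gain that pays for wrong switches. The term $g_3$ gives a still smaller gain at every $\Sigma$, which pays for rare exceptional events. Its form is borrowed from Stein's first inadmissibility proof \cite{stein56}.

By Jensen's inequality and $(g_1+g_2+g_3)^2\le\frac32g_1^2+6g_2^2+6g_3^2$,
\begin{equation}\label{delta}
R(\delta)-R_0\le\Delta_1+\Delta_2+\Delta_3,
\end{equation}
where $\Delta_1=E(2\xi_0g_1+\frac32g_1^2)$ and $\Delta_i=E(2\xi_0g_i+6g_i^2)$ for $i=2,3$.

\subsection{Three lemmas}
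\begin{lemma}\label{global}
For every $\Sigma$, $\Delta_3\le-n^{-5}(n^3+N)^{-2}$.
\end{lemma}
\pf By \eqref{rep}, $\zeta=\hat N-N=2h_1-h_2+\eps_2-\eps_1$, and $|\zeta|\le4\Xi$. Since $\psi''(x)\le-x^{-2}$,
\[
E\xi_0\zeta=\psi'\Big(\frac{d+1}2\Big)-\psi'\Big(\frac d2\Big)\le-\frac2{(d+1)^2}\le-\frac2{n^2}.
\]
Put $y=n^3+N$ and $f=1/\max\{y+\zeta,1\}$. Treating $|\zeta|\le y/2$ and $|\zeta|>y/2$ separately, we get
\[
|f-y^{-1}+\zeta y^{-2}|\le C(\zeta^2+|\zeta|^3)y^{-3},\qquad f^2\le4(1+\zeta^2)y^{-2}.
\]
Lemma \ref{minor} gives $\|\Xi\|_4\le C\ln n$. Hence $E\xi_0f\ge2n^{-2}y^{-2}-C(\ln n)^4y^{-3}\ge n^{-2}y^{-2}$, and $Ef^2\le C(\ln n)^2y^{-2}$. Since $g_3=-n^{-3}f$, the result follows. \done

Let $\cG$ be the event that $\Xi\le b$ and that $|\xi_j-\xi_k|\le n^{-1/20}$ whenever $j,k\ge n^{0.98}$ and $|j-k|\le n^{4/5}$. These increments have variance at most $Cn^{-0.18}$. Lemma \ref{minor} and \eqref{tail} with $t=n^{0.09}$ give $P(\cG^c)\le n^{-100}$.

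Define the nonrandom number $z_*$ by $a(z_*)=J$, and put $T_*=T(z_*)$. Call $\Sigma$ \emph{regular} if $v(z_*)\le b^{-B}J$.

\begin{lemma}\label{loc}
On $\cG$ the following hold. If $\Sigma$ is not regular, then $T(\hat z)\ge b^B/4$. If $\Sigma$ is regular, then $|\ln(\hat z/z_*)|\le Cn^{-1/4}$ and $|T(\hat z)-T_*|\le n^{-1/5}(1+T_*)$.
\end{lemma}
\pf The number $\hat a(z)$ is the mean of the law proportional to $\pi_z(j)e^{h_j+\xi_j}$. On $\cG$ this law is at most $e^{2b}\pi_z$. So \eqref{hoef} gives $|\hat a(z)-a(z)|\le2n^{3/5}$ for all $z$. Since $a(tz)\le ta(z)$ for $t\ge1$, the definition of $\hat z$ yields $|a(\hat z)-J|\le CJn^{-1/4}$. All the $q_i$ are increasing, so for $z$ between $\hat z$ and $z_*$,
\[
|v(z)-v(z_*)|\le2|a(z)-J|\le CJn^{-1/4}.
\]
If $\Sigma$ is not regular, then $v(\hat z)\ge b^{-B}J/2$ and \eqref{F} applies. If $\Sigma$ is regular, then $za'(z)=a(z)-v(z)\ge J/2$ on this interval, which gives the bound on $\ln(\hat z/z_*)$. The last claim follows from Lemma \ref{gap}(i) and \eqref{F}. \done

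\begin{lemma}\label{lin}
Let $\Sigma$ be regular and $T_*\le b^5$. There are an index $j_0$, a linear combination $Z$ of $\{\eps_k:k>j_0\}$ and a linear combination $Z'$ of $\{\eps_k:k\le j_0\}$ such that
\begin{equation}\label{mom}
\Var Z\le3s,\qquad E\xi_0Z\le-s,\qquad \Var\xi_{j_0}+\Var Z'\le C_1\ln b .
\end{equation}
The index and the coefficients are nonrandom, the coefficients lie in $[-2,2]$ for $Z$ and in $[0,2]$ for $Z'$, and $C_1$ depends only on $A$. Further, there is an event $\cG_1\subset\cG$ with $P(\cG_1^c)\le b^{-100}$ on which
\begin{equation}\label{approx}
|\hat T-T_*-Z|\le b^{-100},\qquad |\tilde\theta-\cE L(b^{-A-2}\hat z)-\xi_{j_0}-Z'|\le b^{-100}.
\end{equation}
\end{lemma}
\pf The three extrapolations use $\hat L$ at the points $t\hat z$, where $t=\tau i^2/b^2$, $i\le b$ and $\tau\in\{1,b^{-A},b^{-A-2}\}$. Thus $b^{-A-4}\le t\le1$. For $t\le1$ we have $tq_i(z)\le q_i(tz)\le tq_i(z)+q_i(z)^2$. Regularity therefore gives
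\[
tJ\le a(tz_*)\le2tJ .
\]
Put $j(t)=\lfloor a(tz_*)\rfloor$. By \eqref{stand}, $j(t)\ge\max\{d,n^{0.99}\}$.

On $\cG$, the point $\hat z$ is one of the at most $C$ grid points $z$ with $|\ln(z/z_*)|\le Cn^{-1/4}$. For each of these points and each $t$,
\[
|a(tz)-j(t)|\le Cn^{3/4},\qquad v(tz)/a(tz)\le Cb^{A+4-B}=Cb^{-396}.
\]
Let $\cG_1$ be the part of $\cG$ on which $|\Lambda(tz)-1|\le b^{-102}$ for all these pairs $(t,z)$, of which there are at most $Cb$. Lemma \ref{rot} and Chebyshev's inequality give $P(\cG_1^c)\le b^{-100}$.

On $\cG_1$, compare $\sum_j\pi_{tz}(j)e^{h_j+\xi_j-\xi_{j(t)}}$ with $\Lambda(tz)$. By \eqref{hoef}, the indices with $|j-j(t)|>n^{4/5}$ contribute at most $2\exp(2b-2n^{1/5})$ to either sum. For the other indices, $|\xi_j-\xi_{j(t)}|\le n^{-1/20}$. So \eqref{err} gives
\begin{equation}\label{node}
|\hat L(t\hat z)-L(t\hat z)-\xi_{j(t)}|\le Cb^{-102}.
\end{equation}

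Write $\sum_ic_i\xi_{j(\tau i^2/b^2)}=\sum_k\alpha_\tau(k)\eps_k$. Each $\alpha_\tau(k)$ is an initial partial sum of the $c_i$, so it lies in $[0,2]$. It equals $0$ for $k\le j(\tau/b^2)$ and $1$ for $k>j(\tau)$. Put
\[
j_0=j(b^{-A-2}),\qquad Z=\sum_k\{\alpha_1(k)-\alpha_{b^{-A}}(k)\}\eps_k,\qquad Z'=\sum_{k\le j_0}\alpha_{b^{-A-2}}(k)\eps_k .
\]
On $\cG$, the errors in estimating the last two terms of $T$ total at most $b(6b^{2B}/J+4/n)$. Thus \eqref{approx} follows from \eqref{node}, $\sum|c_i|\le2b$ and Lemma \ref{loc}.

The coefficient of $\eps_k$ in $Z$ vanishes unless $j_0<k\le j(1)$, and it equals $-1$ for $j(b^{-A})<k\le j(b^{-2})$. For $t\le t'$ we have $\Var(\xi_{j(t)}-\xi_{j(t')})=2\ln(t'/t)+O(1)$, since $j(t)\ge d$. Hence
\[
\Var Z\le2s+C\ln b,\qquad E\xi_0Z\le-2s+C\ln b,\qquad \Var Z'\le C\ln b .
\]
Also $\Var\xi_{j_0}=2(3B+A+2)\ln b+O(1)$. For $A$ large these bounds give \eqref{mom}. \done

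\subsection{Proof of Theorem \ref{main}}
\textbf{Domination.} We show that the right side of \eqref{delta} is negative for every $\Sigma$. Since $|g_1|\le b$, $|g_2|\le1$ and $R_0\le b$, an event of probability $\alpha$ contributes at most $Cb^2\sqrt\alpha$ to $\Delta_1$ or $\Delta_2$.

\medskip\noindent\emph{Case 1: $N\ge n^2$.} If $\Xi\le N/(10bn)$, then $\hat T\ge N/(2n)$ by \eqref{crude}. In that event $g_1=0$ and $|g_2|\le\exp\{-N/(2nb^3)\}$. Lemma \ref{minor} bounds the probability of the complementary event. We obtain
\[
\Delta_1+\Delta_2\le n^C\exp(-N/n^{3/2})<n^{-5}(n^3+N)^{-2},
\]
and Lemma \ref{global} settles this case.

In the remaining cases $N<n^2$, so $\Delta_3\le-n^{-12}$. It then suffices to prove $\Delta_1+\Delta_2\le n^{-20}$. The event $\cG^c$ contributes at most $n^{-40}$.

\medskip\noindent\emph{Case 2: $\Sigma$ is not regular, or $T_*>b^5$.} On $\cG$, Lemma \ref{loc} and \eqref{crude} give $\hat T\ge b^5/2$. Then $g_1=0$ and $|g_2|\le e^{-b^2/2}$, which suffices.

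\medskip\noindent\emph{Case 3: $\Sigma$ is regular and $T_*\le b^5$.} Put $\zeta=\hat T-T_*$ and $\rho=e^{-T_*/b^3}\le1$. On $\cG$ we have $|\zeta|\le6b^2$, and so $g_2=-b^{-3}\rho e^{-\zeta/b^3}$. Lemma \ref{lin} and H\"older's inequality give $\|\zeta1_{\cG}-Z\|_4\le b^{-10}$. Expanding the exponential and using \eqref{mom},
\[
E\big(\xi_0e^{-\zeta/b^3}1_{\cG}\big)\ge E(\xi_01_{\cG})-b^{-3}E(\xi_0\zeta1_{\cG})-Cb^{-6}\|\xi_0\|_2\|\zeta1_{\cG}\|_4^2\ge(s-1)b^{-3}.
\]
Also $g_2^2\le4\rho b^{-6}$ on $\cG$. Therefore
\begin{equation}\label{d2}
\Delta_2\le-\rho b^{-6}(2s-26)+n^{-40}\le-\rho b^{-6}+n^{-40}.
\end{equation}
If $T_*>b^3$, then $g_1=0$ on $\cG$, and we are done. Otherwise $\rho\ge e^{-1}$, and by \eqref{d2} it remains to prove $\Delta_1\le b^{-7}$. For $A$ large, \eqref{tail} with $t=1/60$ gives
\begin{equation}\label{Ztail}
P(|Z|>s/5)\le2e^{-s/600}\le b^{-100}.
\end{equation}

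\noindent\emph{Case 3a: $s/2\le T_*\le b^3$.} If $g_1\ne0$, then $\hat T<s/4$. On $\cG_1$ this forces $Z<-s/5$. So $P(g_1\ne0)\le2b^{-100}$ and $\Delta_1\le Cb^{-48}$.

\medskip\noindent\emph{Case 3b: $T_*<s/2$.} On $\cG$ we have $Q(\hat z)\le T(\hat z)<s-2$. By Lemma \ref{gap}(iii), $b^{-A-2}\hat z<\lambda_{\min}$. By Lemma \ref{gap}(ii) and \eqref{approx},
\begin{equation}\label{good}
|\tilde\theta-\theta-\xi_{j_0}-Z'|\le2b^{-100}\qquad\text{on }\cG_1 .
\end{equation}
Put $D=\xi_0-\xi_{j_0}$ and $u=Z'+\bar\theta-\tilde\theta$, so that $|u-Z'|\le W\le\sqrt b$. The variable $Z'-D$ has coefficients in $[-1,1]$ and variance at most $b$. Hence \eqref{tail} gives
\begin{equation}\label{Dtail}
P(|Z'-D|>b/2)\le2e^{-b/32}\le b^{-100}.
\end{equation}
Let $g=\varphi(T_*+Z)(u-D)$. On $\cG_1\cap\{|Z'-D|\le b/2\}$ the truncation in $g_1$ is inactive, and $|g_1-g|\le b^{-98}$. As $\|g_1-g\|_4\le Cb$, we get $\|g_1-g\|_2\le b^{-20}$. Consequently
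\[
\Delta_1\le E(2\xi_0g+\tfrac32g^2)+Cb^{-19}.
\]
Now $\varphi^2\le\varphi$, and $2D(u-D)+\frac32(u-D)^2\le-\frac14D^2+\frac52u^2$. So
\[
2\xi_0g+\tfrac32g^2\le\varphi(T_*+Z)\Big\{2\xi_{j_0}(Z'-D)+2W|\xi_{j_0}|-\tfrac14D^2+5Z'^2+5W^2\Big\}.
\]
The pair $(D,Z')$ is centred and independent of $(Z,\xi_{j_0})$, and $ED^2=R_0-\Var\xi_{j_0}$. Using \eqref{mom}, $5W^2\le R_0/20$ and $R_0\ge C_0\ln b$, we obtain
\begin{equation}\label{gain}
E(2\xi_0g+\tfrac32g^2)\le E\big[\varphi(T_*+Z)\{2W|\xi_{j_0}|-R_0/6\}\big].
\end{equation}
In part (i), $W=0$ and the right side is nonpositive. In part (ii), $W\ge\sqrt{C_*}(\ln b)/10$. For $C_*$ large, \eqref{tail} with $t=1/8$ then gives
\begin{equation}\label{Wtail}
P(|\xi_{j_0}|>W)+P(|\xi_{j_0}+Z'|>W-1)\le b^{-100}.
\end{equation}
The integrand on the right of \eqref{gain} is positive only if $|\xi_{j_0}|>W$, so its expectation is at most $2b^{-49}$. In both parts $\Delta_1\le b^{-7}$. This proves $R(\delta)<R_0$ for every $\Sigma$.

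\medskip\noindent\textbf{Risk on $\cD(b)$.} Let $\Sigma\in\cD(b)$. Since $q_i\ge(\lambda_{\min}/\lambda_i)\max_kq_k$, we have $\max_kq_k(z_*)\le bJ/p=b^{1-3B}$. Hence $v(z_*)\le b^{1-3B}J$ and $z_*\le\lambda_{\min}$. Also
\[
2e_2(\Sigma^{-1})=(\tr\Sigma^{-1})^2-\tr\Sigma^{-2}\ge(1-b/p)(\tr\Sigma^{-1})^2,
\]
so $N\le1$. By Lemma \ref{gap}(ii) and \eqref{F}, $T_*\le1$. Thus we are in Case 3b.

Let $\cG_2$ be the part of $\cG_1$ on which $|Z|\le s/5$, $|Z'-D|\le b/2$ and, in part (ii), $|\xi_{j_0}+Z'|\le W-1$. By \eqref{Ztail}, \eqref{Dtail} and \eqref{Wtail}, $P(\cG_2^c)\le4b^{-100}$. On $\cG_2$ we have $\varphi(\hat T)=1$ and $\delta_0+g_1=\bar\theta$. Everywhere, $|\delta_0+g_1-\theta|\le|\xi_0|+b$ and $|g_2+g_3|\le3b^{-3}$. Therefore
\[
R(\delta)^{1/2}\le\|(\bar\theta-\theta)1_{\cG_2}\|_2+1/b .
\]
In part (i), \eqref{good} and \eqref{mom} bound the norm by $(C_1\ln b)^{1/2}+1$. In part (ii), the interval $[\tilde\theta-W,\tilde\theta+W]$ contains $\theta$ on $\cG_2$, so $|\bar\theta-\theta|\le|U-\theta|$ there. Both parts follow. \done

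\begin{example}\rm
Let $\Sigma$ be the sum of a matrix in $\cC(\kappa)$ and any positive semidefinite matrix of rank at most $p/2$, as in a factor model. At least half of the eigenvalues are at most $\kappa\lambda_{\min}$, so $\Sigma\in\cD(2\kappa)$. For fixed $\kappa$, Theorem \ref{main}(i) gives a dominating estimator with risk $O(\ln\ln n)$, however strong the factors are.
\end{example}

\section{Optimality of the improved estimator}\label{s5}
In this section $n\to\infty$ and $\gamma=p/n\in[1/2,1]$. Define
\[
R^*(\kappa)=\inf_\delta\ \sup_{\eta,\ \Sigma\in\cC(\kappa)}R(\delta),\qquad V_K=2\sum_{1\le j\le K}\frac{\gamma^j}j .
\]
We prove that $R^*(\kappa)\sim V_{\ln n}$. The ratio $V_K/\sum_{j\le K}j^{-1}$ is nonincreasing in $K$, while $V_K$ is nondecreasing. Hence
\begin{equation}\label{VK}
V_K\sim V_{\ln n}\qquad\text{whenever }\ln K\sim\ln\ln n .
\end{equation}
Both bounds use cycle statistics of the kind employed in \cite{kv}. The pairing of polynomial approximation with moment matching is familiar from \cite{lns,cl}. A related logarithmic covariance kernel appears in the likelihood analysis of a subcritical spike in \cite{omh}. Here we need sharp constants for cycles of growing length and for a growing number of spikes.

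Let $y_1,\dots,y_q$ be independent $N_r(0,I)$ vectors, and put $M_i=y_iy_i^t-I$ and $(q)_j=q!/(q-j)!$. For a function $c:\{1,\dots,r\}^j\to[0,1]$ define
\[
\Phi_j(c)=\frac1{(q)_j}\sum_{i_1,\dots,i_j\ \rm distinct}\ \sum_{a_1,\dots,a_j}c(a)\,(M_{i_1})_{a_1a_2}(M_{i_2})_{a_2a_3}\cdots(M_{i_j})_{a_ja_1}.
\]

\begin{lemma}\label{cycle}
Statistics $\Phi_j$ of different orders $j\ge1$ are centred and uncorrelated. Moreover $E\Phi_j(c)^2\le\mathcal N_j/(q)_j$, where, summing over the permutations $\sigma$ of $\{1,\dots,j\}$,
\[
\mathcal N_j=\sum_\sigma E\{\tr(M_1\cdots M_j)\tr(M_{\sigma(1)}\cdots M_{\sigma(j)})\}\le2j\,r(r+2)\cdots(r+2j-2).
\]
\end{lemma}
\pf The $M_i$ are independent and centred, so terms with different sets of indices $i$ are uncorrelated. We have $EM_{ab}M_{a'b'}=1_{\{a=a',b=b'\}}+1_{\{a=b',b=a'\}}\ge0$. The second moment is therefore largest for $c\equiv1$, where it equals $\mathcal N_j/(q)_j$.

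Fix $a=(a_1,\dots,a_j)$, and regard $a_1a_2,\dots,a_ja_1$ as the labelled edges of a multigraph, each with two labelled ends. The contribution of $a$ to $\mathcal N_j$ is the number of ways to order and orient these edges into a closed walk. Such a walk is determined by its first oriented edge and by the pairing of edge ends that it induces at each vertex. If the vertex $x$ occurs $k_x$ times in $a$, there are thus at most $2j\prod_x(2k_x-1)!!$ walks. Finally, $\sum_a\prod_x(2k_x-1)!!=E(\chi^2_r)^j=r(r+2)\cdots(r+2j-2)$. \done

\begin{theorem}\label{upper}
There is an estimator $U(S)$ such that $\sup_{\cC(\kappa)}R(U)\le(1+o(1))V_{\ln n}$ for every fixed $\kappa$.
\end{theorem}
\pf It is enough to treat $\kappa=\ln\ln n$. Write $S=\sum_{i\le n}x_ix_i^t$ with independent $x_i\sim N_p(0,\Sigma)$. Put $\tau=2\kappa x_n^tx_n/p$ and $K=\lceil8\kappa^2\ln n\rceil$, and let
\[
U_0=p\ln\tau-\sum_{k=1}^K\frac1{k\,(n-1)_k}\sum_{i_1,\dots,i_k<n\ \rm distinct}\tr\prod_{l=1}^k\Big(I-\frac{x_{i_l}x_{i_l}^t}\tau\Big).
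\]
Condition on $x_n$, and suppose that $\chi=x_n^t\Sigma^{-1}x_n/p$ lies in $[1/2,2]$. Then the eigenvalues $\rho_a$ of $\Sigma/\tau$ lie in $[1/(4\kappa^2),1]$. The bias of $U_0$ is $\sum_a\sum_{k>K}(1-\rho_a)^k/k\le4\kappa^2/n$.

Take $P=\Sigma/\tau$ diagonal and expand each factor as $(I-P)-P^{1/2}M_iP^{1/2}$. In a trace of length $k$, the sum over the positions of $j$ factors $M_i$ equals $k/j$ times the sum over the cyclic gaps $l_1,\dots,l_j\ge1$ with total $k$. Hence
\[
U_0-E(U_0\mid x_n)=\sum_{j=1}^K\frac{(-1)^{j-1}}j\Phi_j(c_j),\qquad c_j(a)=\sum_{l_1+\dots+l_j\le K}\ \prod_{i=1}^j\rho_{a_i}(1-\rho_{a_i})^{l_i-1}.
\]
Each $c_j(a)$ is the probability that a sum of geometric variables is at most $K$, so it lies in $[0,1]$. Lemma \ref{cycle}, with $r=p$ and $q=n-1$, bounds the conditional variance by $(1+O(K^2/n))V_K$.

Let $U_1$ be the projection of $U_0$ on the interval $[p\ln(\tau/(4\kappa^2)),p\ln\tau]$. This interval contains $\theta$ when $\chi\in[1/2,2]$. The complementary event has exponentially small probability, and always $|U_1-\theta|\le Cp(1+\ln\kappa+|\ln\chi|)$. So that event contributes $o(1)$ to the risk. Take $U=E(U_1\mid S)$, and use \eqref{VK} and $V_K\ge1$. \done

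For the lower bound take $\eta=0$ and $\Sigma$ diagonal. The $m\times p$ data matrix then has columns $\sqrt{\lambda_a}\,y_a$, with independent $y_a\sim N_m(0,I)$. Put $M_a=y_ay_a^t-I$. Call a statistic \emph{invariant} if it is unchanged when the data matrix is multiplied on the right by an orthogonal matrix. Write $F_1\simeq F_2$ if $E(fF_1)=E(fF_2)$ for every invariant square integrable $f$.

\begin{lemma}\label{ident}
Let $a\ne k$ and $\lambda_k=1$. Let $G$ be an $m\times m$ matrix whose entries are polynomials in the columns other than $a$ and $k$. Then
\[
\tr(M_aG)\simeq\lambda_a\tr(GM_k)+(\lambda_a-1)\tr(M_aGM_k).
\]
\end{lemma}
\pf Put $x=\sqrt{\lambda_a}\,y_a$ and $y=y_k$. In the integral $E(f\,x^tGy)$, substitute $(x\cos\alpha+y\sin\alpha,\ y\cos\alpha-x\sin\alpha)$ for $(x,y)$. This preserves $f$ and Lebesgue measure. Differentiate at $\alpha=0$, which the Cauchy--Schwarz inequality justifies. The logarithm of the density has derivative $(1-1/\lambda_a)x^ty$, so
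\[
y^tGy-x^tGx+(1-1/\lambda_a)(x^tGy)(y^tx)\simeq0 .
\]
Now substitute $xx^t=\lambda_a(I+M_a)$ and $yy^t=I+M_k$. \done

\begin{theorem}\label{lower}
For every fixed $\kappa>1$, $R^*(\kappa)=(1+o(1))V_{\ln n}$.
\end{theorem}
\pf By Theorem \ref{upper}, only the lower bound remains. Let $r_0=\min\{(\kappa-1)/2,10^{-4}\}$ and $K=\lfloor c\ln n\rfloor$, where $c>0$ is small in terms of $r_0$. Put
\[
\beta_j=2(-1)^{j-1}\gamma^j(\ln n)/j\quad(j\le K),\qquad \beta_j=0\quad(j>K).
\]

\emph{A path in $\cC(\kappa)$.} Let $P_l(x)=\sum_jP_{lj}x^{j-1}$ be the Lagrange basis polynomials for the nodes $x_l=r_0l/(2K)$, $1\le l\le2K$. Put $u_l=\sum_j\beta_jP_{lj}$. Then $\sum_lu_lx_l^{j-1}=\beta_j$ for $j\le2K$. On the complex circle $|x|=r_0$,
\[
|P_l(x)|\le\frac{(4K)^{2K-1}}{(l-1)!\,(2K-l)!}\le(4e)^{2K}\le121^K .
\]
Cauchy's estimate gives $|u_l|\le2K(\ln n)(121/r_0)^K$, which is at most $n^{1/10}$ for $c$ small.

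Let $\nu=\lfloor\sqrt n\rfloor$ and $x_l(t)=x_l+tu_l/\nu$ for $0\le t\le1$. For large $n$, $x_l(t)\in[0,2r_0]$. Let $\Sigma_t$ be diagonal, with each $1+x_l(t)$ repeated $\nu$ times and the other $q=p-2K\nu$ entries equal to one. Then $\Sigma_t\in\cC(\kappa)$. Put $\beta_j(t)=\sum_lu_lx_l(t)^{j-1}$. We have
\[
|\beta_j(t)-\beta_j(0)|\le2Kn^{1/5}\nu^{-1}(j-1)(2r_0)^{j-2},
\]
and, for $j>2K$, $|\beta_j(0)|\le4K^2(\ln n)(121r_0)^{(j-1)/2}$. Thus, uniformly in $j$ and $t$,
\begin{equation}\label{beta}
|\beta_j(t)-\beta_j|\le o(1)\,2^{-j}.
\end{equation}
In particular $\theta(t)=\ln|\Sigma_t|$ satisfies $\theta'(t)=\sum_j(-1)^{j-1}\beta_j(t)=V_K\ln n+o(1)$.

\emph{The score.} The score for $t$ is $\sum_a\lambda_a'(t)\tr M_a/(2\lambda_a)$. Let $\ell=\lceil(\ln n)^2\rceil$. Apply Lemma \ref{ident} successively with $G=I,M_{k_1},M_{k_1}M_{k_2},\dots$, where $k_1,\dots,k_\ell$ are distinct indices among the $q$ unit entries. Averaging over these indices gives, for each of the other indices $a$,
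\[
\tr M_a\simeq\lambda_a\sum_{j=1}^\ell(\lambda_a-1)^{j-1}\Phi_j+(\lambda_a-1)^\ell\Phi_{a,\ell}.
\]
Here $\Phi_j=\Phi_j(1)$ is built from the $q$ unit columns, and $\Phi_{a,\ell}$ is the average of $\tr(M_aM_{k_1}\cdots M_{k_\ell})$. So the score is equivalent under $\simeq$ to
\[
\Psi_t=\frac12\sum_{j=1}^\ell\beta_j(t)\Phi_j+\sum_a\frac{\lambda_a'(t)(\lambda_a-1)^\ell}{2\lambda_a}\Phi_{a,\ell}.
\]
Lemma \ref{cycle} with $r=m$ gives $E\Phi_j^2\le(1+o(1))2j\gamma^{-j}$, uniformly for $j\le\ell$. Since the terms of $\mathcal N_{\ell+1}$ are nonnegative, it also gives $E\Phi_{a,\ell}^2\le\mathcal N_{\ell+1}/(q)_\ell\le n^22^\ell$. The second sum in $\Psi_t$ therefore has norm at most $n^C(3r_0)^\ell=o(1)$. By orthogonality and \eqref{beta},
\[
\sup_t\|\Psi_t\|_2\le(1+o(1))V_K^{1/2}\ln n .
\]

\emph{The information inequality.} Let $\delta$ have maximum risk $\rho^2<\infty$ over $\cC(\kappa)$ at $\eta=0$. Averaging over the orthogonal group does not increase this maximum, so we may assume that $\delta$ is invariant. Then
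\[
\frac d{dt}E_t\delta=E_t\{(\delta-\theta(t))\Psi_t\}\le\rho\|\Psi_t\|_2 .
\]
The bias of $\delta$ is at most $\rho$ in modulus. Integration over $[0,1]$ gives
\[
V_K\ln n+o(1)=\theta(1)-\theta(0)\le\rho\big\{(1+o(1))V_K^{1/2}\ln n+2\big\}.
\]
Hence $\rho^2\ge(1-o(1))V_K$, and \eqref{VK} completes the proof. \done

\begin{corollary}\label{cor}
Let $n\to\infty$ with $n/2\le p\le n$.
\begin{enumerate}
\item[(i)] Suppose $\ln(n/d)/(\ln\ln n)^2\to\infty$. For large $n$ there is an estimator $\delta(S)$ with $R(\delta)<R_0$ for every $\Sigma$ such that, for every fixed $\kappa>1$,
\[
\sup_{\cC(\kappa)}R(\delta)\sim R^*(\kappa)\sim2\ln\ln n .
\]
\item[(ii)] Fix $\kappa>1$. Let $\varrho_n$ be the infimum of $\sup_{\cC(\kappa)}R(\delta)/R_0$ over the estimators whose risk never exceeds $R_0$. Then
\[
\varrho_n\asymp\min\Big\{1,\frac{\ln\ln n}{\ln(n/d)}\Big\}.
\]
In particular, $\varrho_n\to0$ if and only if $\ln(n/d)/\ln\ln n\to\infty$. If $n/d\le\ln n$, then $\varrho_n\to1$.
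\end{enumerate}
\end{corollary}
\pf We have $V_{\ln n}=2\ln\min\{n/d,\ln n\}+O(1)$. When $n/d$ is bounded, both $V_{\ln n}$ and $R_0$ equal $-2\ln(1-\gamma)+o(1)$. Take $b=\lceil(\ln n)^2\rceil$, so that $\cC(\kappa)\subset\cD(b)$ for large $n$. For (i), apply Theorem \ref{main}(ii) to the estimator of Theorem \ref{upper}, and use Theorem \ref{lower}. For (ii), the upper bound comes from Theorem \ref{main}(i) and the lower bounds from Theorem \ref{lower}. \done

\begin{remark}\rm
The constants in Section \ref{s4} are large and have not been optimized, so we do not claim that \eqref{est} is useful at moderate sample sizes. When $\ln(n/d)$ lies between $\ln\ln n$ and a multiple of $(\ln\ln n)^2$, we have determined the best risk of a dominating estimator only up to a constant factor.
\end{remark}

\section{Conclusion}\label{s6}
We have determined how far the BAEE of the normal entropy can be improved over well-conditioned covariance matrices, under squared error loss and for $n/2\le p\le n$. If $n-p\ge n/\ln n$, no estimator lowers the maximum risk over this class by a fixed fraction. If $p$ is closer to $n$, the factor of improvement can be unbounded. At $p=n$ the risk falls from $2\ln n$ to $2\ln\ln n$ to first order, which is optimal, and the estimator that achieves this has smaller risk than the BAEE at every parameter value. The gain comes from the eigenvalues of $S$ and does not use the sample mean. It would be of interest to find a version with practical constants and to treat the general convex losses of \cite{mp}.

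\begin{thebibliography}{99}
\bibitem{ahmed} N. A. Ahmed and D. V. Gokhale. Entropy expressions and their estimators for multivariate distributions. \emph{IEEE Trans. Inform. Theory} 35 (1989), 688--692.
\bibitem{bz} J. F. Brewster and J. V. Zidek. Improving on equivariant estimators. \emph{Ann. Statist.} 2 (1974), 21--38.
\bibitem{clz} T. T. Cai, T. Liang and H. H. Zhou. Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. \emph{J. Multivariate Anal.} 137 (2015), 161--172.
\bibitem{cl} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39 (2011), 1012--1041.
\bibitem{kol} V. Koltchinskii. Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321 (2024).
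\bibitem{kv} W. Kong and G. Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45 (2017), 2218--2247.
\bibitem{lns} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113 (1999), 221--253.
\bibitem{misra} N. Misra, H. Singh and E. Demchuk. Estimation of the entropy of a multivariate normal distribution. \emph{J. Multivariate Anal.} 92 (2005), 324--342.
\bibitem{mp} S. Mondal and L. K. Patra. Improved estimation of differential entropy of a multivariate Gaussian distribution. arXiv:2610.41849 (2026).
\bibitem{muirhead} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{omh} A. Onatski, M. J. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41 (2013), 1204--1231.
\bibitem{sz} R. W. Shorrock and J. V. Zidek. An improved estimator of the generalized variance. \emph{Ann. Statist.} 4 (1976), 629--638.
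\bibitem{stein56} C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1 (1956), 197--206.
\bibitem{stein64} C. Stein. Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. \emph{Ann. Inst. Statist. Math.} 16 (1964), 155--160.
\end{thebibliography}
\end{document}
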